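# On the Largest Speedup of Quantum Tunneling Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum tunneling walk (QTW) of Liu, Su, and Li moves between the global minima of a landscape by Schrödinger evolution. We determine how many classical queries a QTW of duration $T$ can be worth. In every fixed dimension $d\ge3$ the answer is $T^{d-o(1)}$. Exhaustive search of the region that the particle can reach is therefore essentially optimal, and tunneling already gives a nearly cubic speedup in three dimensions. The dimension cannot grow freely, however. Suppose that the wells have condition number $\kappa$, at most a small power of $T$, and that the energy is at most a fraction $\delta\le1/2$ of the barrier height. Then tunneling in time $T$ forces $d=O(\delta\sqrt\kappa\ln T)$, and our lower bound persists up to this order. The largest speedup over all dimensions is thus $T$ versus $T^{\Theta(\delta\sqrt\kappa\ln T)}$. The lower bounds hold against all classical algorithms, and the initial state carries no information about the instance.

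## 1 Introduction

Many objective functions have a large number of equally good minima, and gradient methods are slow to move from one to another. Liu, Su, and Li [LSL23] proposed giving this task to a quantum particle. Their quantum tunneling walk prepares the ground state of one well of $f\colon\mathbb R^d\to\mathbb R$, evolves it by
$$i\partial_t\psi=H\psi,\qquad H=-h^2\Delta+f,$$
and measures the position at a random time. Evolution for time $T$ costs $\tilde O(T)$ quantum queries when $f$ is bounded. They showed that QTW beats stochastic gradient descent when the barriers are high and thin and the minima are flat.

Less is known against arbitrary classical algorithms. Monte Carlo methods reproduce tunneling rates across a single barrier [IMS+16, IGP+18, SHO+26], and [SHO+26] leaves open what coherence among many tunneling paths can add. The exponential separation in [LSL23, Theorem 1.2] gives QTW an initial state that, as shown there, cannot be prepared efficiently. Leng, Wu, Wu, and Zheng [LWWZ25] proved an $\exp(d^{\Omega(1)})$ separation for a different algorithm, which uses a time-dependent Hamiltonian and an auxiliary potential. Herman et al. [HOA+25] obtained advantages over specific classical methods by mechanisms other than tunneling.

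All these separations need $d\to\infty$. In fixed dimension, a light cone limits geometrically local dynamics to polynomial speedups [BBK+23, SF25]. The provable query speedups for such dynamics that we know of are those of spatial search [CG04, AA05], which are at most quadratic. So we ask:

**Question 1.1.** *If QTW reaches a minimum of a landscape on $\mathbb R^d$ in time $T$, how many queries can a classical algorithm need to reach it?*

In [LSL23], flatness enters through a convention that matches the quantum and classical learning rates. It is not clear from this whether flatness has any intrinsic role.

**Question 1.2.** *Does the flatness of the minima matter against all classical algorithms, and by how much?*

**Contributions.** We answer both questions for the target version of the main problem of [LSL23].

**Main Problem.** *On a landscape whose local minima are all global, start from one minimum and reach the well of a target minimum.*

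We normalize the barrier height and the smoothness of $f$ to $1$. The wells are $1/\kappa$-strongly convex, so a large $\kappa$ allows flat minima. The particle has energy at most $\delta\le1/2$, which keeps it below the barriers and bounds its expected risk by $\delta$. Let $Q(T;d,\kappa,\delta)$ be the randomized query complexity of the Main Problem on the instances that QTW solves in time $T$. Section 2 gives the exact definitions.

**Theorem 1.1 (Limits of tunneling).** *If QTW solves some instance in time $T$, then $d\le C\delta\sqrt\kappa\,\ln(2\kappa T)$ for an absolute constant $C$. Moreover,*
$$Q(T;d,\kappa,\delta)\le(2T+6\sqrt\kappa+1)^d .$$

The classical algorithm here is a nonadaptive search over a net. Our main result is that nothing much better exists, in essentially the whole permitted range of dimensions.

**Theorem 1.2 (Optimal separation).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $T\ge1/c$, $0<\delta\le1/2$, $16\le\kappa\le T^c$, and $3\le d\le c\,\delta\sqrt\kappa\ln T$, then*
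$$Q(T;d,\kappa,\delta)\ge T^{(1-\varepsilon)d}.$$
*For given parameters, all the hard instances have the same initial state.*

The two theorems combine as follows.

**Corollary 1.1.** *For fixed $d\ge3$, $\kappa\ge16$, and $\delta\in(0,1/2]$,*
$$Q(T;d,\kappa,\delta)=T^{d-o(1)}\qquad(T\to\infty).$$
*There are also absolute constants $c,C>0$ such that, whenever $16\le\kappa\le T^c$ and $\delta\sqrt\kappa\ln T\ge C$,*
$$\max_d\,Q(T;d,\kappa,\delta)=T^{\Theta(\delta\sqrt\kappa\,\ln T)}.$$

For constant $\kappa$ and $\delta$, the largest speedup is therefore exactly quasi-polynomial. Tunneling in time $\mathrm{poly}(d)$ requires $\kappa=\Omega(d^2/\ln^2d)$, and at that threshold the classical cost can already be $d^{\Omega(d)}$.

**Main Message.** *The best speedup exponent of QTW is the dimension of the landscape. The flatness of the minima determines how many dimensions a tunneling particle can use.*

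The proof of Theorem 1.2 has three ingredients.

- **A ballistic simulation of graphs.** We represent vertices by wells and edges by chains of wells. A network with edges of length $R$ simulates the quantum walk on the graph with a slowdown of only $R^{1+O(\varepsilon)}$ (Proposition 3.1). Weakly coupled chains are known from discrete models [WLK+05, LWWZ25]. The usual reduction of a Schrödinger operator to an interaction matrix [HS84, FLW18] is not accurate enough here, because the particle must cross $\nu^{-\Theta(1/\varepsilon)}$ wells, where $\nu$ is the tunneling amplitude. We instead build the resolvent of a chain from exact Bloch waves.
- **A circuit that fills space.** We draw Feynman's Hamiltonian [Fey85] for a $k$-Forrelation circuit [AA18, BS21] using $R^{d-1}$ parallel wires of length about $R$. A related embedding of circuits in lattices appears in [SF25].
- **Hiding along the wires.** Each input bit, and the target, can be seen at only one of $R$ places along its wire. This costs a classical algorithm another factor $R$, while the particle traverses the wire anyway. This step is in the spirit of cheat sheets [ABK16].

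**Organization.** Section 2 fixes the model. Section 3 analyzes QTW on networks of wells. Section 4 derives Theorems 1.1 and 1.2, and Section 5 lists open questions. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the $L^2$, $\ell^2$, and operator norms, and $C$ for absolute constants that may change from line to line. Ground states are positive and normalized. The adjacency matrix of a graph $\Gamma$ is $A_\Gamma$, and that of the path on $\ell$ vertices is $A_\ell$.

### 2.2 Classical preparations

**Definition 2.1 (Landscapes).** A *$\kappa$-landscape*, for $\kappa\ge1$, is a smooth $f\colon\mathbb R^d\to[0,3]$ such that:

1. $f(0)=0$, and every local minimum has value $0$;
2. $\|\nabla^2f\|\le1$ everywhere;
3. $\{f<1\}$ has finitely many components, called *wells*, each of them convex, and $\nabla^2f\succeq I/\kappa$ on them.

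A well contains the open ball of radius $\sqrt2$ about its minimizer and lies in the ball of radius $\sqrt{2\kappa}$. The well of the origin is $W_0$, and the target is another well $W_*$.

A *local query* at $x$ returns all derivatives of $f$ at $x$, including its value, and says whether $x\in W_*$. An algorithm *hits* $W_*$ if it queries a point of $W_*$.

Let $N=2^m$, and let $\mathsf H$ be the normalized $N\times N$ Hadamard matrix. For $z=(z_1,\dots,z_k)\in\{\pm1\}^{kN}$, put $Z_j=\mathrm{diag}(z_j)$ and
$$U_z=\mathsf HZ_k\mathsf H\cdots\mathsf HZ_1\mathsf H .$$
The $k$-Forrelation of $z$ is $\langle0|U_z|0\rangle$. We use a weak form of the distributional result by which Bansal and Sinha prove their lower bound.

**Proposition 2.1 ([BS21, Section 3]).** *For each $k\ge2$ there is $\alpha>0$ such that, for all large $N=2^m$, some distribution $\mathcal D$ on $\{\pm1\}^{kN}$ has the following properties.*

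1. *$\Pr_{\mathcal D}[\langle0|U_z|0\rangle\ge\alpha]\ge\alpha$.*
2. *Randomized algorithms that read at most $N^{1-2/k}$ bits distinguish $\mathcal D$ from the uniform distribution with advantage $o(1)$ as $N\to\infty$.*

### 2.3 Quantum preparations

The *local ground state* $\Phi_W$ of a well $W$ is the Dirichlet ground state of $H$ on $W$, extended by zero. It depends only on $h$ and $f|_W$. The success probability and hitting time of QTW are
$$p(\tau)=\frac1\tau\int_0^\tau\big\|1_{W_*}e^{-iHt}\Phi_{W_0}\big\|^2\,dt,\qquad T_{\rm hit}=\inf_{\tau\ge1}\frac{\tau}{p(\tau)} .$$
This is the hitting time of [LSL23, Section 3.4], except that each trial is charged at least one unit of time.

**Definition 2.2 (Instances).** An *instance* with parameters $(d,\kappa,\delta)$, where $0<\delta\le1/2$, consists of a $\kappa$-landscape on $\mathbb R^d$, a target $W_*$, and a number $h\in(0,1]$ for which $\Phi_{W_0}$ has energy at most $\delta$. QTW *solves it in time $T$* if $T_{\rm hit}\le T$. We let $Q(T;d,\kappa,\delta)$ be the least number of local queries with which a randomized algorithm, given $h$, hits $W_*$ with probability at least $1/2$ on all such instances. If there are no such instances, $Q=0$.

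We need one localization estimate with explicit dependence on $d$. Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0.8]$ and $0$ on $[0.9,\infty)$.

**Lemma 2.1 (Localization).** *Let $h\le1$, and let $U\ge0$ be smooth on $\mathbb R^d$ with $\|\nabla^2U\|\le1$. Let $\psi$ be a real normalized eigenfunction of $-h^2\Delta+U$ with eigenvalue $E\le1/2$, either on $\mathbb R^d$ or with Dirichlet conditions on a bounded component of $\{U<1\}$. Then $u=\zeta(U)\psi$ satisfies*
$$\|\psi-u\|\le\varrho,\qquad\|(-h^2\Delta+U-E)u\|\le\varrho,\qquad\varrho:=Cd\,e^{-1/(50h)}.$$

## 3 Quantum Tunneling Walks on Networks of Wells

We carve wells into a plateau of height $2$. On the plateau, low-energy states decay by roughly the factor
$$\Lambda:=e^{\sqrt2/h}$$
per unit length. We use a small absolute constant $c_0$, a large absolute constant $b_0$, and an integer $r\ge20b_0$. Throughout this section, $h$ is sufficiently small in terms of $r$, and
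$$\kappa\ge16,\qquad\kappa/h\le\Lambda^{c_0},\qquad 4dh/\sqrt\kappa\le1/(2r).\tag{1}$$

We write "poly" for a quantity bounded by $(\kappa/h)^C$. This includes $d$ and $r$. We write $X\lesssim Y$ if $X\le\Lambda^CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. A term of norm $\lesssim Y$ is denoted $\hat O(Y)$. The exponents $C$ never depend on $c_0$, $b_0$, or $r$.

Put $\eta=\Lambda^{-1/100}$. We take $c_0$ so small that every poly below is at most $\Lambda^{1/1000}$. We take $b_0$ so large that every $\hat O(\Lambda^{-b_0})$ below has norm at most $\Lambda^{-3}$. The proofs for this section are in Appendix B.

### 3.1 A single well

Our wells are flat-bottomed boxes with steep walls. The flat bottom keeps the energy small in high dimension, and the steep walls keep the barriers thin.

Let $a_0=\kappa^{1/4}h^{1/2}$ and $a=a_0+8$. Choose a smooth even function $g$ with $2/\kappa\le g''\le1/8$ such that
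$$g(x)=x^2/\kappa\ \text{ for }|x|\le a_0,\qquad g''(x)=1/8\ \text{ for }|x|\ge a_0+1 .$$
Put $F(x)=\sum_{j=1}^dg(x_j)$.

Fix a smooth function $\chi$ with $\chi(t)=t$ for $t\le1$, $\chi(t)=2$ for $t\ge3$, and $-1\le\chi''\le0$. We also require $\chi'(t)=e^{-1/(3-t)}$ for $t$ just below $3$. For $|s-1|\le1/\Lambda$, define
$$V_s=2-\chi(sF).$$
Since $g(a)\ge49/16$, the function $V_s$ is supported in the box $B=[-a,a]^d$. Since $|\nabla F|^2\le F/4$, we have $\|\nabla^2V_s\|\le0.8$.

Let $\phi_F=\varphi^{\otimes d}$ be the ground state of $-h^2\Delta+F$, and let $\Phi$ be its Dirichlet ground state on $\{F<1\}$. Let $E(s)$ be the ground energy of $-h^2\Delta+2-V_s$.

**Lemma 3.1 (One well).**

1. *The energies of $\phi_F$ and $\Phi$, and $E(1)$, are at most $4dh/\sqrt\kappa$.*
2. *We have $\|\Phi-\phi_F\|\le\eta$. If $\|U-\chi(F)\|_\infty\le10/\Lambda$, then $-h^2\Delta+U$ has spectral gap at least $h/(3\sqrt\kappa)$, and its ground state is within $\eta$ of $\phi_F$.*
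3. *$E'(s)\ge1/\mathrm{poly}$.*

From now on $E=E(1)$, the corresponding ground state is $\phi^\circ$, and $G=(-h^2\Delta+2-E)^{-1}$. For a potential $2-V$ with $V\ge0$, we use the Birman–Schwinger operator $K=V^{1/2}GV^{1/2}$. It satisfies
$$(-h^2\Delta+2-V-E)\,GV^{1/2}y=V^{1/2}(I-K)y.\tag{2}$$
If $V$ is a sum of wells in disjoint boxes, then $K$ is a block matrix, and each block depends only on the two wells involved. For the single well $V_1$ we write $K^\circ$. It fixes the vector $\xi^\circ=V_1^{1/2}\phi^\circ$.

### 3.2 Wires

Choose two gaps $b\in[b_0,b_0+2]$ and $b'\in[r/2+2b,\ r/2+2b+1]$ so that
$$q:=2a+b\ \text{ is an odd integer},\qquad\omega:=q+2(b'-b)\ \text{ is an even integer}.$$
Then $3b\le b'\le r$.

A *node* is a translate of $V_1$. A *bead* is a translate of $V_s$, with $s$ chosen in Lemma 3.2. A *wire* is a row of beads parallel to a coordinate axis, with period $q$, so that consecutive boxes are at distance $b$.

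Let $\theta_D$ be translation by $D$ along the first axis. The operator $K$ of a wire is block Toeplitz, with blocks $K_n=V_s^{1/2}G\theta_{nq}V_s^{1/2}$ acting on $L^2(B)$. We tune the beads so that the infinite wire carries an exact wave of period four at the energy $E$ of a node.

**Lemma 3.2 (Tuning).** *There is $s$ with $|s-1|\le1/\Lambda$ such that the following holds. If $\xi\ge0$ is the top unit eigenvector of $K_0$, then some $\hat\xi=\xi+\hat O(\Lambda^{-b})$ satisfies*
$$\sum_{n\in\mathbb Z}i^nK_n\hat\xi=\hat\xi .$$
*The inverses of $I-K_0$ on $\xi^\perp$ and of $I-K^\circ$ on $(\xi^\circ)^\perp$ have norm at most* poly.

The amplitudes for tunneling from a bead to the next bead, and from a node to a bead across a gap $b'$, are
$$\nu=\langle\xi,K_1\xi\rangle,\qquad\nu'=\langle\xi,V_s^{1/2}G\theta_{2a+b'}V_1^{1/2}\xi^\circ\rangle .$$
By symmetry they are the same in all $2d$ coordinate directions.

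**Lemma 3.3 (Tunneling amplitudes).** *$\nu\asymp\Lambda^{-b}$ and $\nu'\asymp\Lambda^{-b'}$.*

The next lemma is the key estimate. Its error does not grow with the length of the wire.

**Lemma 3.4 (Resolvent of a wire).** *For a wire with any even number $\ell$ of beads, $M=I-K$ is invertible, and*
$$(M^{-1})_{nj}=-\nu^{-1}(A_\ell^{-1})_{nj}\,|\xi\rangle\langle\xi|+\hat O(1)$$
*uniformly in $\ell$, $n$, and $j$. The entries of $A_\ell^{-1}$ lie in $\{0,\pm1\}$, its diagonal vanishes, and $(A_\ell^{-1})_{\ell1}=-(-1)^{\ell/2}$.*

### 3.3 Networks

Call a length *admissible* if it equals $\ell q+\omega$, where $\ell$ is a positive multiple of $4$. Between two nodes whose centers are this far apart along an axis, a wire of $\ell$ beads fits with a gap $b'$ at each end.

**Definition 3.1 (Layouts).** A *layout* is a drawing in $\mathbb R^d$ of a graph $\Gamma$ of maximum degree at most $4$, whose edges are axis-parallel segments of admissible length at most $\Lambda^r$. We put a node on each vertex and a wire on each edge. With distances measured between boxes, we require:

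- **(L1)** Each node is at distance at least $2b'$ from all other boxes, except the beads of its own wires. Different wires are at distance at least $\sqrt2\,b'$.
- **(L2)** At most $\Lambda$ beads of any wire are closer than $2b'$ to another wire.
- **(L3)** At most $\Lambda^2$ boxes lie within distance $\Lambda$ of any box, and there are at most $\Lambda^{\sqrt\Lambda}$ boxes in total.

The potential of the layout is $f_\Gamma=2-V$, where $V$ is the sum of all nodes and beads.

Let $\Phi_v$ be the local ground state of node $v$. The map $Sc=\sum_vc_v\Phi_v$ is an isometry from $\ell^2(\Gamma)$ into $L^2(\mathbb R^d)$.

**Proposition 3.1 (Ballistic simulation).** *There is $J\asymp\Lambda^{-r-3b}$ such that, for every layout and every $t\ge0$, the operator $H=-h^2\Delta+f_\Gamma$ satisfies*
$$\big\|e^{-i(H-E)t}S-S\,e^{iJtA_\Gamma}\big\|\le C\eta\,(1+Jt).$$

Since $r$ can be much larger than $b$, the slowdown $1/J$ is barely more than the maximal edge length $\Lambda^r$.

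## 4 Comparison with Classical Algorithms

### 4.1 Classical upper bound

*Proof of Theorem 1.1.* Write $\psi_t=e^{-iHt}\Phi_{W_0}$. On $W_0$ we have $f(x)\ge|x|^2/(2\kappa)$. Comparison with the harmonic oscillator gives
$$hd/\sqrt{2\kappa}\le\delta.\tag{3}$$

Lemma 2.1 provides an approximate eigenfunction supported in $W_0$. By Duhamel's formula, $\|1_{W_*}\psi_t\|\le\varrho(1+t)$. For $\tau\ge1$ this gives $p(\tau)\le\min\{1,4\varrho^2\tau^2\}\le2\varrho\tau$, so $T\ge1/(2\varrho)$. Together with (3),
$$e^{1/(50h)}\le CdT\le C\sqrt\kappa\,T/h .$$
Hence $1/h\le C\ln(2\kappa T)$, and (3) yields the bound on $d$.

Next let $D=\mathrm{dist}(W_0,W_*)$ and $w(x)=\min\{\mathrm{dist}(x,W_0),D\}$. Conservation of energy gives $h\|\nabla\psi_t\|\le1$, so
$$\frac{d}{dt}\int w|\psi_t|^2=2h^2\,\mathrm{Im}\int\bar\psi_t\,\nabla w\cdot\nabla\psi_t\le2 .$$
The integral vanishes at $t=0$. Thus $D\,p(\tau)\le\tau$ for all $\tau$, and $D\le T$.

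The target minimizer therefore lies in the ball of radius $T+3\sqrt\kappa$ about the origin. A maximal $1$-separated subset of this ball has at most $(2T+6\sqrt\kappa+1)^d$ points. One of them is within distance $1$ of the minimizer, and so lies in $W_*$. ∎

### 4.2 Landscapes that attain the bound

Take parameters as in Theorem 1.2, and set
$$k=\lceil4/\varepsilon\rceil,\qquad r=\lceil20b_0/\varepsilon\rceil,\qquad\Lambda=T^{1/(r+5b_0)} .$$
The last equation determines $h$. If $c$ is small enough in terms of $\varepsilon$, then $h$ is as small as we need, (1) holds, and $4dh/\sqrt\kappa\le\delta$. Constants that depend on $k$ are then at most poly.

Let $R\in[\Lambda^{r-3},\Lambda^{r-2}]$ be a power of $4$, and put $N=2^m=R^{d-1}$. Then $m$ is even and at most poly. We identify $\{0,1\}^m$ with $\{0,\dots,R-1\}^{d-1}$ by binary expansion.

**The signed graph.** Factor $U_z=U_L\cdots U_1$ with $L=(k+1)m$. Each $U_t$ is a one-qubit Hadamard gate, possibly multiplied on the right by one $Z_j$. Consider
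$$\sqrt2\sum_{t=1}^L\big(|t\rangle\langle t-1|\otimes U_t+|t-1\rangle\langle t|\otimes U_t^{\top}\big),$$
and delete the rows and columns $(0,x)$ with $x\ne0$. The resulting matrix $\mathsf A$ is the adjacency matrix of a graph of maximum degree $4$ with edge signs $\pm1$. The graph does not depend on $z$, and each sign depends on at most one bit of $z$.

**The drawing.** Write grid points as $(X,\text{height})$ with $X\in\mathbb Z^{d-1}$. We stack $L$ layers, each with relative heights $0,\dots,2R+1$. In layer $t$, vertex $(t-1,x)$ sits at $(3x,0)$ and vertex $(t,x)$ at $(3x,2R+1)$. The edge between them is a vertical segment.

Suppose that $U_t$ acts on a bit of coordinate $i$, and let $x'$ be $x$ with that bit flipped. Since $d\ge3$, we can fix another horizontal coordinate $j$. The edge from $(t-1,x)$ to $(t,x')$ follows the path
$$\begin{aligned}(3x,0)&\to(3x+e_j,0)\to(3x+e_j,x_i+1)\to(3x+2e_j,x_i+1)\\&\to(3x'-e_i+2e_j,x_i+1)\to(3x'-e_i,x_i+1)\\&\to(3x'-e_i,2R+1)\to(3x',2R+1).\end{aligned}$$
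Every edge has one *main segment*, which is vertical and ends at height $2R+1$. Its $R$ points at heights $R+1,\dots,2R$ are the *slots* of the edge.

Scale the drawing by a number $\sigma\in[10\Lambda,11\Lambda]$ that is divisible by $4q$. In each layer, insert an extra height $\omega$ between the relative heights $R$ and $R+1$.

**The nodes.** Put a node at each end of each segment. Cut every segment other than the main ones into $2q$ pieces by further nodes, giving the first $2q-1$ pieces length $\omega+4q$.

For each edge, choose one slot and put a *marker* there. A marker is a vertical row of nodes with spacing $\omega+4q$, whose lowest node is at the slot. It has $4q$ nodes if the sign of the edge is $+1$, and $2q$ nodes if the sign is $-1$.

Let $\Gamma$ be the unsigned graph on all these nodes. Its node $v_0$ at the origin is the vertex $(0,0)$.

**Lemma 4.1 (Geometry).** *This drawing is a layout. The closed $\ell^\infty$ balls of radius $\sigma/3$ about the slots, which we call cells, are disjoint. Outside the cells, $f_\Gamma$ does not depend on $z$ or on the choice of slots. In a neighborhood of a cell, it depends only on whether that slot is occupied and, if so, on the sign of its edge.*

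Call a pair $(z,x_*)$ *good* if $\langle x_*|U_z|0\rangle\ge\alpha$. Let $e_*$ be the edge from $(L-1,x_*)$ to $(L,x_*)$, and let $v_*$ be the lowest node of its marker. The target $W_*$ is the well of $v_*$.

**Lemma 4.2 (The walk on $\Gamma$).** *There is $\tau_0$ with $1\le\tau_0\le\mathrm{poly}$ such that, for every good pair and every choice of slots,*
$$\Big|\frac1{\tau_0}\int_0^{\tau_0}\langle v_*|e^{itA_\Gamma}|v_0\rangle\,dt\Big|\ge\frac1{\mathrm{poly}} .$$

The interior points of the plateau are degenerate local minima of $f_\Gamma$. We remove them by a slight tilt that does not depend on the hidden data:
$$f=f_\Gamma\,e^{\beta\vartheta},\qquad\vartheta(x)=\frac{|x|^2}{1+|x|^2}.$$

**Lemma 4.3 (Tilting).** *For all sufficiently small $\beta>0$, the function $f$ is a $\kappa$-landscape. For fixed $\tau$, its success probability $p(\tau)$ tends to that of $f_\Gamma$ as $\beta\to0$.*

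Our family of layouts is finite, so we use one small $\beta$ for all of them. The starting well, and hence the initial state, is then the same throughout the family. Lemmas 4.1–4.3 are proved in Appendix C.

### 4.3 Classical lower bound

**Proposition 4.1.** *Suppose that an algorithm makes at most $Q$ local queries and hits $W_*$ with probability at least $1/2$, for every good pair and every choice of slots. Then $Q\ge R^{(1-2/k)d}$.*

Finding a marker takes about $R$ queries, and nearly $R^{d-1}$ markers must be read before $x_*$ can be guessed. Appendix C.4 gives the proof.

### 4.4 Quantum upper bound

**Proposition 4.2.** *For every good pair and every choice of slots, $(f,W_*,h)$ is an instance with parameters $(d,\kappa,\delta)$, and $T_{\rm hit}\le T$.*

*Proof.* First consider $f_\Gamma$, and take $\tau=\tau_0/J\ge1$. By the Cauchy–Schwarz inequality, Proposition 3.1, and Lemma 4.2,
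$$\sqrt{p(\tau)}\ge\Big|\frac1\tau\int_0^\tau\langle\Phi_{v_*},e^{-i(H-E)t}\Phi_{v_0}\rangle\,dt\Big|\ge\frac1{\mathrm{poly}}-C\eta(1+\tau_0)\ge\frac1{\mathrm{poly}} .$$
Hence $\tau/p(\tau)\lesssim\Lambda^{r+3b}$. For large $b_0$, this is less than $\Lambda^{r+5b_0}=T$. By Lemma 4.3, the strict inequality survives the tilt.

By Lemma 3.1, the local energy before the tilt is at most $4dh/\sqrt\kappa$. This is at most $\delta/2$ for small $c$, so the energy after a small tilt is at most $\delta$. ∎

*Proof of Theorem 1.2.* We have $R\ge\Lambda^{r-3}\ge T^{1-\varepsilon/2}$ and $2/k\le\varepsilon/2$. Propositions 4.1 and 4.2 therefore give $Q(T;d,\kappa,\delta)\ge T^{(1-\varepsilon/2)^2d}\ge T^{(1-\varepsilon)d}$. ∎

**Remark 4.1 (Global optimization).** The separation needs no target oracle if local minima are allowed to be only approximately global. Subtract $T^{-2}\zeta(f)$ from $f$ on $W_*$, so that the target becomes the unique global minimizer. By Duhamel's formula, the amplitude above changes by at most $1/T$, so the quantum bound is unaffected. Queries outside $W_*$ are unchanged, so the classical bound now applies to finding a point that is optimal to within $T^{-2}/2$.

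## 5 Discussion

A particle that tunnels for time $T$ stays within distance about $T$ of its starting well. We have shown that it can make use of almost all of that volume. The energy constraint allows about $\delta\sqrt\kappa\ln T$ dimensions, which gives flat minima a role that does not depend on any particular classical competitor.

These are worst-case results. The hard landscapes depend on $T$, have $T^{\Theta(d)}$ wells, and are finely tuned. They use two barrier widths, whereas [LSL23] assumes for simplicity that every well has a neighbor at the same minimal Agmon distance. The following questions remain open.

- What is the best exponent for $d=2$? Theorem 1.1 bounds it by $2$, but our wires need a third dimension to pass one another.
- How much of the speedup survives small random errors in the wells?
- Can the constant in the exponent $\Theta(\delta\sqrt\kappa\ln T)$ be determined?

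## Appendix A. Proof of Lemma 2.1

Since $U\ge0$ and $\nabla^2U\preceq I$, we have $|\nabla U|^2\le2U$. Put $w=\frac1{10}\min\{(U-0.6)_+,0.2\}$. Then $|\nabla w|^2\le0.016$, and $w=1/50$ on $\{U\ge0.8\}$. Testing the eigenvalue equation against $e^{2w/h}\psi$ gives Agmon's identity
$$h^2\|\nabla(e^{w/h}\psi)\|^2+\int(U-E-|\nabla w|^2)\,e^{2w/h}\psi^2=0 .$$
The second integrand is at least $-\psi^2/2$ on $\{U\le0.6\}$, and at least $0.08\,e^{2w/h}\psi^2$ elsewhere. Therefore
$$\int_{U>0.8}\big(h^2|\nabla\psi|^2+0.08\,\psi^2\big)\le\tfrac12e^{-2/(50h)} .$$
This bounds $\|\psi-u\|$. The residual is $-h^2(\Delta\zeta(U))\psi-2h^2\nabla\zeta(U)\cdot\nabla\psi$. It vanishes outside $\{0.8<U<0.9\}$, and on that set $|\nabla\zeta(U)|\le C$ and $|\Delta\zeta(U)|\le Cd$. The same estimate therefore bounds the residual. ∎

## Appendix B. Technical Details for Networks of Wells

### B.1 Proof of Lemma 3.1

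*Part 1.* Use the trial function $\prod_j\cos(\pi x_j/2a_0)$ on $[-a_0,a_0]^d$. On this cube $F\le dh/\sqrt\kappa<1$, so the three quadratic forms agree on it. Its Rayleigh quotient is at most $(1+\pi^2/4)\,dh/\sqrt\kappa$.

*Part 2.* The function $g(x)-x^2/\kappa$ is convex. By [BL76, Theorem 6.1], $\varphi$ is $e^{-x^2/(2h\sqrt\kappa)}$ times a log-concave function. The variance inequality [BL76, Theorem 4.1] then shows that $H_F=-h^2\Delta+F$ has a gap of at least $2h/\sqrt\kappa$ above its ground energy $E_F$.

Let $H'$ be either $-h^2\Delta+\chi(F)$ or the Dirichlet operator. It agrees with $H_F$ on $\{F<1\}$, and its spectrum below $2$ is discrete. Lemma 2.1, applied to $\phi_F$, shows that $H'$ has an eigenvalue at most $E_F+2\varrho$.

Conversely, let $\psi$ be a normalized eigenfunction of $H'$ with eigenvalue at most $E_F+h/\sqrt\kappa$. Then $\zeta(F)\psi$ is an approximate eigenfunction of $H_F$ with residual at most $\varrho$. Hence $\psi$ is within $\varrho\cdot\mathrm{poly}\le\eta/2$ of $\pm\phi_F$, where we used $\varrho\le Cd\Lambda^{-1/71}$. There cannot be two orthogonal such eigenfunctions, so $H'$ has a gap of at least $h/(2\sqrt\kappa)$.

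A perturbation of norm $10/\Lambda$ changes the gap by at most $20/\Lambda$ and the ground state by at most $\mathrm{poly}/\Lambda$.

*Part 3.* Let $\phi_s$ be the ground state with energy $E(s)$. The Hellmann–Feynman formula gives $E'(s)=\int F\chi'(sF)\phi_s^2$.

Under the density $\phi_F^2$, the event $F\ge1/2$ has probability at most $1/r$ by Markov's inequality. The event $|x_1|<h/10$ has probability at most $1/5$, because $\|\varphi\|_\infty^2\le\|\varphi'\|\le1/h$. By Part 2, the set $\{h^2/(100\kappa)\le F<1/2\}$ thus has mass at least $1/2$ under $\phi_s^2$. Hence $E'(s)\ge h^2/(200\kappa)$. ∎

### B.2 Proof of Lemma 3.2

We first record that, for sets $\Omega,\Omega'$ at distance $D$,
$$\|1_\Omega\,G\,1_{\Omega'}\|\le r\,\Lambda^{-(1-1/r)D}.\tag{4}$$
Indeed, let $w=\sqrt2(1-1/r)\min\{\mathrm{dist}(\cdot,\Omega'),D\}$. The real part of the form of $e^{w/h}G^{-1}e^{-w/h}$ is at least $2-E-\|\nabla w\|_\infty^2\ge1/r$. So $\|e^{w/h}Ge^{-w/h}\|\le r$, which gives (4). For $D\le2r$, the right side of (4) is $\lesssim\Lambda^{-D}$.

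Beads that are $n$ steps apart are at distance at least $|n|b$. Thus
$$\|K_{\pm1}\|\lesssim\Lambda^{-b},\qquad\sum_{|n|\ge2}|n|\,\|K_n\|\lesssim\Lambda^{-2b}.\tag{5}$$
The operator $\hat K=\sum_ni^nK_n$ is compact, self-adjoint, and norm continuous in $s$, and it equals $K_0+\hat O(\Lambda^{-b})$.

Let $\lambda(s)$ be the top eigenvalue of $K_0$. By the Birman–Schwinger principle, $-h^2\Delta+2-V_s/\lambda(s)$ has ground energy $E$. Hence $1-\lambda(s)$ has the sign of $E(s)-E$, and $|E(s)-E|\le2|1-1/\lambda(s)|$. Part 3 of Lemma 3.1 now gives
$$\lambda(1+1/\Lambda)\le1-\Lambda^{-2},\qquad\lambda(1-1/\Lambda)\ge1+\Lambda^{-2}.$$
By the intermediate value theorem, the top eigenvalue of $\hat K$ equals $1$ for some $s$ in between. For this $s$, we have $\lambda:=\lambda(s)=1+\hat O(\Lambda^{-b})$.

Let $\tilde V$ be $V_s/\lambda$ or $V_1$. Part 2 of Lemma 3.1 applies to $2-\tilde V$. For $t=1+h/(9\sqrt\kappa)$, the operator $-h^2\Delta+2-t\tilde V$ therefore has only one eigenvalue that is at most $E$. By the Birman–Schwinger principle, the second eigenvalue of $\tilde V^{1/2}G\tilde V^{1/2}$ is below $1/t$. This gives both bounds on the inverses. It also shows that $K_0$ has a gap $1/\mathrm{poly}$, so a suitable top eigenvector of $\hat K$ is $\xi+\hat O(\Lambda^{-b})$. ∎

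### B.3 Proof of Lemma 3.3

The upper bounds follow from (4). For the lower bounds, let $\phi$ be the ground state for the potential $2-V_s/\lambda$, so that $\xi=V_s^{1/2}\phi/\|V_s^{1/2}\phi\|$. Put
$$u=\min\{\phi,\phi^\circ\}\,1_{\{F<0.9\}} .$$
This function is even in $x_1$, and $\|u-\phi_F\|\le3\eta$ by Lemmas 2.1 and 3.1. Both $V_s^{1/2}\xi$ and $V_1^{1/2}\xi^\circ$ are at least $u/2$ pointwise. Since $G$ has a positive kernel, it suffices to prove
$$\langle u,G\theta_{2a+D}u\rangle\gtrsim\Lambda^{-D}\qquad(0\le D\le r).$$

We first show that $\varphi$ has enough mass near the wall. On $[0,a_0]$ we have $\varphi''\le\varphi/a_0^2$. The maximum principle gives
$$\varphi(x)\ge\varphi(0)\,\frac{\sinh(1-x/a_0)}{\sinh1}\qquad(0\le x\le a_0).$$
Also $\varphi(0)=\max\varphi$, since $\varphi$ is even and log-concave, and $\int x^2\varphi^2\le\kappa\int g\varphi^2\le4a_0^2$. Chebyshev's inequality gives $\varphi(0)^2\ge3/(32a_0)$. For $\mathcal I=[(a_0-1)_+,a_0]$, it follows that $\mu:=\int_{\mathcal I}\varphi\ge1/\mathrm{poly}$.

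The function $\bar u=\int_{\mathcal I}u\,dx_1$ on $\mathbb R^{d-1}$ is within $3\eta$ of $\mu\varphi^{\otimes(d-1)}$. The kinetic energy of $\varphi^{\otimes(d-1)}$ is at most $1/(2r)$. Hence the part of $\bar u$ with kinetic energy at most $2/r$ has norm at least $\mu/2$, and
$$\langle\bar u,e^{th^2\Delta}\bar u\rangle\ge\tfrac14\mu^2e^{-2t/r}.$$

Now write $G=\int_0^\infty e^{-(2-E)t}e^{th^2\Delta}dt$. Keep only the points whose first coordinates lie in $\mathcal I$ and in $2a+D-\mathcal I$, respectively. These coordinates differ by at most $D+18$, so
$$\langle u,G\theta_{2a+D}u\rangle\ge\frac{\mu^2}4\int_0^\infty\frac{1}{\sqrt{4\pi h^2t}}\exp\Big(-2t-\frac{(D+18)^2}{4h^2t}-\frac{2t}r\Big)dt .$$
Restrict to $t\in[t_*,t_*+1]$, where $t_*=(D+18)/(2\sqrt2h)$. The first two terms of the exponent contribute a factor of at least $e^{-2}\Lambda^{-D-18}$. The third term is $O(1/h)$, because $D\le r$. The prefactor is at least $1/\mathrm{poly}$. ∎

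### B.4 Proof of Lemma 3.4

*The scalar inverse.* Fix $j\in\{1,\dots,\ell\}$. If $j$ is odd, let $\mathcal I=\{j,\dots,\ell\}$ and take the upper sign below. If $j$ is even, let $\mathcal I=\{1,\dots,j\}$ and take the lower sign. For $n\in\mathbb Z$, put
$$\gamma_n=\pm\sin\frac{\pi(n-j)}2,\qquad w_n=\pm\,\mathrm{Im}\big(i^{\,n-j}\hat\xi\big)=\gamma_n\xi+\hat O(\Lambda^{-b}).$$
Let $\mathbf e_j$ be the $j$th coordinate vector. Since $\ell$ is even, $A_\ell(\gamma1_{\mathcal I})=\mathbf e_j$. This proves the statements about $A_\ell^{-1}$.

*Truncated Bloch waves.* The blocks $K_n$ are real. By Lemma 3.2, $w$ therefore solves $w_n=\sum_{n'\in\mathbb Z}K_{n'-n}w_{n'}$ exactly. For $w^{(j)}=w1_{\mathcal I}$, we get
$$(Mw^{(j)})_n=\begin{cases}\ \ \sum_{n'\in\mathbb Z\setminus\mathcal I}K_{n'-n}w_{n'},&n\in\mathcal I,\\[2pt]-\sum_{n'\in\mathcal I}K_{n'-n}w_{n'},&n\notin\mathcal I.\end{cases}$$
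Only pairs $(n,n')$ that straddle an end of $\mathcal I$ contribute. By (5), the terms with $|n-n'|\ge2$ have total norm $\lesssim\Lambda^{-2b}$.

At most four terms have $|n-n'|=1$. Each has norm $\lesssim\Lambda^{-b}$, and $\langle\xi,K_{\pm1}w_{n'}\rangle=\nu\gamma_{n'}+\hat O(\Lambda^{-2b})$. Since $\gamma_{n-1}+\gamma_{n+1}=0$, the leading parts add up to $-\nu A_\ell(\gamma1_{\mathcal I})=-\nu\mathbf e_j$.

Let $\|\cdot\|_1$ be the sum of the norms over all beads, and let $\Pi$ project onto $\xi$ at each bead. We have shown that $\rho^{(j)}=Mw^{(j)}+\nu\,\xi\otimes\mathbf e_j$ satisfies
$$\|\rho^{(j)}\|_1\lesssim\Lambda^{-b},\qquad\|\Pi\rho^{(j)}\|_1\lesssim\Lambda^{-2b}.\tag{6}$$

*An approximate inverse.* Define an operator $X$ by
$$X(\xi\otimes\mathbf e_j)=-\nu^{-1}w^{(j)},\qquad X(y\otimes\mathbf e_j)=\big((I-K_0)^{-1}y\big)\otimes\mathbf e_j\quad(y\perp\xi).$$
Its blocks have the form claimed for $M^{-1}$. Write $MX=I-Y$. By (5), (6), and Lemmas 3.2 and 3.3, the operator norms on $\ell^1$ satisfy
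$$\|Y\|\lesssim1,\qquad\|\Pi Y\|\lesssim\Lambda^{-b},\qquad\|Y(I-\Pi)\|\lesssim\Lambda^{-b}.$$
Hence $Y^2=Y\Pi Y+Y(I-\Pi)Y=\hat O(\Lambda^{-b})$, and $(I-Y)^{-1}=(I+Y)(I-Y^2)^{-1}$ has norm $\lesssim1$.

Thus $M$ is surjective. It is also self-adjoint, so it is invertible, and
$$M^{-1}=X+XY(I-Y)^{-1}.$$
As maps from $\ell^1$ to $\ell^\infty$, we have $\|X\|\lesssim\Lambda^b$ and $\|X(I-\Pi)\|\lesssim1$. So $XY=X\Pi Y+X(I-\Pi)Y$ has norm $\lesssim1$ between these spaces. This bounds every block of $M^{-1}-X$. ∎

### B.5 Proof of Proposition 3.1

Let $K$ be the Birman–Schwinger operator of the whole layout. The Schur test, (4), and (L3) give the following fact.

**(∗)** If $D\le2b'$, any operator formed from a subset of the blocks of $K$ that join boxes at distance at least $D$ has norm $\lesssim\Lambda^{-D}$.

For a unit vector $c\in\ell^2(\Gamma)$, we construct $y=y^0+y^1+y^2$, linear in $c$, and set $\Psi c=GV^{1/2}y$.

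*Step 1: filling the wires.* Let $y^0$ equal $c_v\xi^\circ$ on each node $v$. On the wire $e$ of an edge $vv'$, let
$$y^1|_e=M_e^{-1}\big(c_vK_{ev}\xi^\circ+c_{v'}K_{ev'}\xi^\circ\big).$$
The entry of $K_{ev}\xi^\circ$ on the bead next to $v$ has norm $\lesssim\Lambda^{-b'}$, and its inner product with $\xi$ is $\nu'$. The other entries have total norm $\lesssim\Lambda^{-b'-b}$. By Lemma 3.4, every entry of $y^1|_e$ has norm $\lesssim\Lambda^{b-b'}(|c_v|+|c_{v'}|)$. A wire has at most $\Lambda^r$ beads, so
$$\|y^1\|\lesssim\Lambda^{r/2+b-b'}\le\Lambda^{-b}.$$

*Step 2: the residual.* Expand $(I-K)(y^0+y^1)$ in blocks.

- The diagonal block of a node annihilates $\xi^\circ$.
- The blocks from a node to its wires cancel against the blocks inside those wires, by the definition of $y^1$.
- The remaining blocks that do not join a wire to its own end nodes, and that span a distance of at least $2b'$, contribute $\hat O(\Lambda^{-2b'})$ by (∗).
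- The blocks between different wires at distance less than $2b'$ act only on the beads in (L2). There $y^1$ has total norm $\lesssim\Lambda^{b-b'}$. By (L1) and (∗), they contribute $\hat O(\Lambda^{b-b'-\sqrt2b'})$, which is $\hat O(\Lambda^{-2b'})$ because $b'\ge3b$.

By (L1), only the blocks from a wire to its own end nodes are left. Let $n(v,v')$ be the bead next to $v$ on the edge $vv'$. Since $4$ divides $\ell$, we have $(A_\ell^{-1})_{11}=0$ and $(A_\ell^{-1})_{1\ell}=-1$. Lemma 3.4 now gives $(I-K)(y^0+y^1)=\rho+\hat O(\Lambda^{-2b'})$, where $\rho$ is supported on the nodes and
$$\rho_v=-\frac{\nu'}\nu\sum_{v'\sim v}c_{v'}K_{v,n(v,v')}\,\xi,\qquad\langle\xi^\circ,\rho_v\rangle=-\frac{\nu'^2}\nu(A_\Gamma c)_v .$$

*Step 3: correcting the nodes.* Put
$$J=\frac{\nu'^2}{\nu\,\langle\phi^\circ,\Phi\rangle}\asymp\Lambda^{b-2b'}\asymp\Lambda^{-r-3b}.$$
Note that $V_1\ge1$ on the support of $\Phi$. By the choice of $J$, the vector $-J(A_\Gamma c)_vV_1^{-1/2}\Phi-\rho_v$ is orthogonal to $\xi^\circ$. Let $y^2_v$ be its image under $(I-K^\circ)^{-1}$. Then $\|y^2\|\lesssim\Lambda^{b-2b'}$. By (∗), the off-diagonal blocks of $K$ map $y^2$ to a vector of norm $\lesssim\Lambda^{b-3b'}$. Identity (2) yields
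$$\|(H-E)\Psi+JSA_\Gamma\|\lesssim\Lambda^{-2b'},\qquad\text{and so}\qquad\|(H-E)\Psi+JSA_\Gamma\|\le\eta J.\tag{7}$$

*Step 4: the dynamics.* We have $GV^{1/2}y^0=\sum_vc_v\phi^\circ_v$, where $\phi_v^\circ$ is the translate of $\phi^\circ$ to $v$. The Gram matrix of the functions $\phi_v^\circ-\Phi_v$ has diagonal entries at most $4\eta^2$.

For two nodes at distance $D$, every point is at distance at least $D/2$ from one of their boxes. By (4) and $\phi^\circ=GV_1\phi^\circ$, their Gram entry is at most $Cr\Lambda^{-(1-1/r)D/2}$ in absolute value. By (L1) and (L3), the off-diagonal row sums are $\lesssim\Lambda^{-b'}$. Together with the bounds on $y^1$ and $y^2$, this gives $\|\Psi-S\|\le3\eta$.

Since $\|A_\Gamma\|\le4$, (7) implies $\|(H-E)\Psi+J\Psi A_\Gamma\|\le13\eta J$. Differentiating $e^{i(H-E)t}\Psi e^{iJtA_\Gamma}$ gives
$$\|e^{-i(H-E)t}\Psi-\Psi e^{iJtA_\Gamma}\|\le13\eta Jt .$$
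Replacing $\Psi$ by $S$ costs at most $6\eta$. ∎

## Appendix C. Technical Details for the Separation

### C.1 Proof of Lemma 4.1

We first check that the grid paths meet only at their endpoints. In one layer, classify an interior grid point of a path by $(X_i,X_j)$ modulo $3$.

- Class $(0,0)$ lies on a vertical edge, which $X$ determines.
- Class $(0,1)$ lies on the initial part of a bent edge, and $X$ determines $x$.
- Classes $(2,0)$ and $(2,1)$ lie on the final part of a bent edge, and $X$ determines $x'$.
- Points with $X_j\equiv2$ lie on the horizontal traverse. The height determines $x_i$, and $X$ determines the other coordinates of $x$.

In the plane shared by two layers, the interior points have the form $3x-e_i$ in the lower layer and $3x+e_j$ in the upper layer. These never coincide. So segments meet only at endpoints, and at most four meet at a point. After scaling, disjoint segments are separated by at least $\sigma$ in some coordinate.

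Next we check the lengths. Since $\omega$ is even, $2q\omega\equiv0\pmod{4q}$. A segment that is not a main segment has length divisible by $4q$, so its last piece has length congruent to $-(2q-1)\omega\equiv\omega$. On a main segment, the piece below the marker has length congruent to $\omega$. If the marker has $n\in\{2q,4q\}$ nodes, the piece above it has length congruent to $-(n-1)\omega\equiv\omega$. Since $4q(\omega+4q)\le\mathrm{poly}\ll\sigma$, all pieces are admissible. Their lengths are at most $4R\sigma\le\Lambda^r$.

Boxes on disjoint segments are at least $9\Lambda$ apart. Along a straight line, consecutive nodes are more than $2b'$ apart, and so are consecutive wires. At a right angle, the two nearest beads are separated by $b'$ in each of two coordinates, and all other nodes are separated from the other arm by more than $2b'$ in one coordinate. A bead can be closer than $2b'$ to another wire only if it is within $2b'$ of such a corner node. This proves (L1), (L2), and the first part of (L3). The total number of boxes is at most $14LN\Lambda^r\le\Lambda^{\sqrt\Lambda}$.

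Finally, a main segment without its marker also has admissible length, so it would carry a single wire. The actual beads below the marker are aligned with the lower end of the segment, and those above it with the upper end. Both groups therefore coincide with beads of that single wire. The marker changes the potential only within distance poly of its slot, which is well inside its cell. ∎

### C.2 Proof of Lemma 4.2

In the basis $|t\rangle\otimes U_t\cdots U_1|x\rangle$, the matrix $\mathsf A/\sqrt2$ is the direct sum of one copy of $A_{L+1}$ and $N-1$ copies of $A_L$. Since $L$ is even, the kernel of $\mathsf A$ is spanned by
$$u_0=\sum_{t=0}^L\cos(\pi t/2)\,|t\rangle\otimes U_t\cdots U_1|0\rangle,$$
and the nonzero eigenvalues have modulus at least $1/L$.

In $\Gamma$, an edge $e$ of the signed graph has become a path with $n_e$ interior nodes. Here $n_e$ is the size of the marker, plus $12q$ if the edge is bent. As $q$ is odd, $(-1)^{n_e/2}$ is the sign of $e$. Listing the original vertices first, write
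$$A_\Gamma=\begin{pmatrix}0&\mathsf B^\top\\\mathsf B&\mathsf D\end{pmatrix},\qquad\mathsf D=\bigoplus_eA_{n_e}.$$
We have $\|\mathsf B\|\le2$. The description of $A_\ell^{-1}$ in Lemma 3.4 gives $\|\mathsf D^{-1}\|\le16q$ and $-\mathsf B^\top\mathsf D^{-1}\mathsf B=\mathsf A$. Thus $A_\Gamma(w_0,w_1)=(y_0,y_1)$ is equivalent to
$$\mathsf Aw_0=y_0-\mathsf B^\top\mathsf D^{-1}y_1,\qquad w_1=\mathsf D^{-1}(y_1-\mathsf Bw_0).$$

Every unit vector in the range of $A_\Gamma$ therefore has a preimage of norm at most poly. So the nonzero eigenvalues of $A_\Gamma$ have modulus at least $1/\mathrm{poly}$. Its kernel is spanned by $u=(u_0,-\mathsf D^{-1}\mathsf Bu_0)$, which has norm at most poly.

We have $u(v_0)=1$. The node $v_*$ is the first interior node of $e_*$, so $|u(v_*)|=|u_0(L,x_*)|\ge\alpha$. By the spectral theorem,
$$\Big\|\frac1{\tau_0}\int_0^{\tau_0}e^{itA_\Gamma}dt-\frac{|u\rangle\langle u|}{\|u\|^2}\Big\|\le\frac{\mathrm{poly}}{\tau_0}.$$
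For a sufficiently large $\tau_0\le\mathrm{poly}$, the required matrix element has modulus at least $\alpha/(2\|u\|^2)$. ∎

### C.3 Proof of Lemma 4.3

As $\beta\to0$, the function $f$ and its first two derivatives converge uniformly to those of $f_\Gamma$. We have $0\le f_\Gamma\le2$ and $\|\nabla^2f_\Gamma\|\le0.8$, and $\nabla^2f_\Gamma\succeq(1.9/\kappa)I$ on the convex wells of $f_\Gamma$. Also $f\ge f_\Gamma$. For small $\beta$, each well of $f_\Gamma$ therefore contains exactly one well of $f$. That well is convex, and the only local minimum in the old well is its center. All the bounds in Definition 2.1 hold.

It remains to exclude local minima where $f_\Gamma\ge1$. At a critical point in this region,
$$\nabla f_\Gamma/f_\Gamma=-\beta\nabla\vartheta\ne0 .$$
So the point lies in one of finitely many shells on which the argument of $\chi$ is in $[1,3)$. On these shells, $|\nabla\vartheta|$ and $|\nabla F|$ are bounded above and away from zero, independently of $\beta$. Hence $\chi'=\Theta(\beta)$ at the critical point. As $\beta\to0$, the argument of $\chi$ tends to $3$, where $\chi''/\chi'\to-\infty$. The second derivative of $\ln f$ in the direction of $\nabla F$ is at most a positive constant times $\chi''$, plus $O(\beta)$. It is negative for small $\beta$, so the point is not a local minimum.

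As $\beta\downarrow0$, the wells of $f$ increase to those of $f_\Gamma$, and the potentials converge uniformly. The Dirichlet ground states and their energies therefore converge. So do the propagators at bounded times, and hence so does $p(\tau)$. ∎

### C.4 Proof of Proposition 4.1

We turn the algorithm into a test for Proposition 2.1. Put $n=\lfloor N^{1-2/k}\rfloor$.

Given $z$, choose $x_*$ and the occupied slots independently and uniformly. Obtain $z'$ from $z$ by replacing $z_k(x)$ with $(-1)^{x\cdot x_*}z_k(x)$, where the inner product is that of bit strings. Then
$$\langle x_*|U_{z'}|0\rangle=\langle0|U_z|0\rangle .$$
Run the algorithm on the landscape built from $z'$, always reporting that the query is outside the target. Call an edge *discovered* once a query falls in the cell of its occupied slot. Stop after $n$ discoveries or when the algorithm halts, and accept if $e_*$ has been discovered. By Lemma 4.1, the test reads at most one bit of $z$ per discovery.

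If $z$ is uniform, then $z'$ and the whole run are independent of $x_*$. The test then accepts with probability at most $n/N=o(1)$.

Next we bound the number of discoveries in a run that is not stopped early. Given $z'$ and the history, the occupied slot of an undiscovered edge is uniform among its unprobed slots. While fewer than $R/2$ of its slots have been probed, a query discovers the edge with probability at most $2/R$. At most $2Q/R$ edges ever have $R/2$ slots probed. So the expected number of discoveries is at most $4Q/R$.

If $z\sim\mathcal D$, then $(z',x_*)$ is good with probability at least $\alpha$. The simulation is faithful until $e_*$ is discovered, and the algorithm cannot hit $W_*$ without discovering $e_*$. By Markov's inequality, the test accepts with probability at least
$$\frac\alpha2-\frac{4Q}{Rn}.$$
Proposition 2.1 forces $Q\ge\alpha Rn/16$ for large $N$. Since $N=R^{d-1}$ and $R$ is large in terms of $k$,
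$$Q\ge\frac\alpha{32}\,R^{2/k}\,R^{(1-2/k)d}\ge R^{(1-2/k)d}.\qquad∎$$
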